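\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}
\begin{document}

\title{How Often Is the Nonlinear Matrix Equation $X+A^{*}\overline{X}^{-1}A=I$ Solvable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the set of complex $n\times n$ matrices $A$ for which $X+A^{*}\overline{X}^{-1}A=I$ has a positive definite solution with the corresponding set for the standard equation $X+A^{*}X^{-1}A=I$. For $n\geq2$ neither set contains the other. The Lebesgue volumes of both sets are computed exactly. The first is given by a Pfaffian with explicit rational entries. The second is a product of partial sums of binomial coefficients, and it yields the volume of the unit ball of the numerical radius. It is shown that the first set has strictly larger volume for every $n\geq2$. The ratio of the volumes is asymptotic to $Cn^{-1/8}\exp((1-8^{-1/2})\gamma\sqrt n)$, where $\gamma=-\int_0^\infty\log\erf u\,du$ and $C>0$ is given by a convergent series. The proof rests on the joint law of the eigenvalues of $M\overline M$, which is found for every bi-unitarily invariant density of $M$.
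\end{abstract}

\section{Introduction}

The solvability of the matrix equation $X+A^{*}X^{-1}A=I$ is well understood. Engwerda, Ran and Rijkeboer \cite{err} showed that, for invertible $A$, a positive definite solution exists if and only if the numerical radius satisfies $\omega(A)\leq\frac12$. Zhou, Cai and Lam \cite{zcl} introduced the conjugate equation $X+A^{*}\overline X^{-1}A=I$. They reduced it to a standard equation of twice the size with a real coefficient $A^{\lozenge}$, and obtained the criterion $\omega(A^{\lozenge})\leq\frac12$ for invertible $A$. They also pointed out that the two equations can have different solutions for the same $A$.

Later work on the conjugate equation has mainly followed two directions. One is the study of extremal solutions and of iterations for computing them \cite{lzl,chiang}. The other is the extension to conjugate Riccati equations \cite{cf}. These results concern a given coefficient $A$. They do not say whether the conjugation makes the equation easier or harder to solve on the whole.

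In this paper we ask which of the two equations is solvable for more matrices $A$, in the sense of Lebesgue measure. We compute both volumes exactly (Theorem \ref{th1}). We prove that the conjugate equation is solvable more often in every dimension $n\geq2$ (Theorem \ref{th2}), and we find an asymptotic equivalent for each volume (Theorem \ref{th3}). The ratio of the volumes is $184/147$ for $n=2$ and tends to infinity. As far as we know, neither volume has been determined before.

Exact volumes are known for several related sets, such as the unit ball of the $2$-norm \cite{hua}, the region of stable polynomials \cite{fam} and the set of density matrices \cite{zs}. Those computations separate the eigenvalues or singular values of the matrix from its other coordinates. The two solvability sets are not described by such spectral data of $A$. We therefore parametrize them by the maximal solution $X$ and the matrix $M=\overline X^{-1}A$ or $M=X^{-1}A$, and integrate $X$ out. For the conjugate equation we then need the law of the eigenvalues of $M\overline M$. The closest earlier result is due to Huhtanen and Per\"am\"aki \cite{hp}, who treated Gaussian $M$ on the event that all these eigenvalues are positive. That event has probability $2^{-n(n-1)/2}$, and we need the full law for a non-Gaussian density. We obtain it from moments, in the spirit of the spherical function method of Kieburg and K\"osters \cite{kk}. We also borrow the column-by-column integration used for the spherical ensemble \cite{krish} and the Pfaffian averaging used for real Gaussian matrices \cite{sinclair}.

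Section \ref{sec2} formulates the problem and reduces it to integrals over eigenvalues. These integrals are evaluated in Section \ref{sec3}. The two volumes are bounded and compared in Section \ref{sec4}, and their asymptotic behavior is found in Section \ref{sec5}. Section \ref{sec6} concludes. The Appendix collects the quoted results and the proofs of three lemmas.

\textbf{Notation}: The symbols $A^{\mathrm T}$, $A^{*}$, $\overline A$, $\|A\|$, $\rho(A)$ and $\omega(A)$ stand for the transpose, conjugate transpose, conjugate, $2$-norm, spectral radius and numerical radius, and $\mathrm j=\sqrt{-1}$. Volumes in $\mathbf C^{n\times n}$ refer to Lebesgue measure in the real and imaginary parts of the entries. We write $\Delta(z)=\prod_{i<j}(z_j-z_i)$ and $\erf u=\frac{2}{\sqrt\pi}\int_0^ue^{-s^2}ds$. The Pfaffian $\Pf$ of a skew-symmetric matrix is the sum, over all pairings of the indices, of the products of the corresponding entries above the diagonal, with sign $(-1)^{\text{number of crossings}}$.

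\section{\label{sec2}Problem Formulation and Preliminary Results}

Let $\mathcal C_n$ and $\mathcal S_n$ be the sets of all $A\in\mathbf C^{n\times n}$ for which, respectively,
\begin{equation}
X+A^{*}\overline X^{-1}A=I_n\qquad\text{and}\qquad X+A^{*}X^{-1}A=I_n \label{eq1}
\end{equation}
have a positive definite solution. Both sets are semialgebraic. A solution satisfies $0<X\leq I_n$, which forces $\|A\|<1$, so both sets are bounded. Clearly $\mathcal C_1=\mathcal S_1$. In higher dimensions there is no inclusion.

\begin{example}
Let $n\geq2$ and $u=\frac1{\sqrt2}(1,\mathrm j,0,\dots,0)^{\mathrm T}$, so that $u^{\mathrm T}u=0$. For $A=\frac34uu^{*}$ the first equation in (\ref{eq1}) is solved by $X=I_n-\frac9{16}uu^{*}$. For $A=\frac34uu^{\mathrm T}$ the second is solved by $X=I_n-\frac9{16}\overline uu^{\mathrm T}$. By Lemma \ref{lmA2}, $\frac34uu^{*}\notin\mathcal S_n$ and $\frac34uu^{\mathrm T}\notin\mathcal C_n$.
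\end{example}

Our problem is to find and compare $\vol\mathcal C_n$ and $\vol\mathcal S_n$. Put
\[
f_n(M)=\det(I_n+MM^{*})^{-3n}.
\]

\begin{lemma}\label{lm1}
Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $M\overline M$, and let $z_1,\dots,z_n$ be those of $M$. Then
\begin{align}
\vol\mathcal C_n&=\int_{\rho(M\overline M)<1}\prod_i(1-\mu_i)\prod_{i<j}(1-\mu_i\mu_j)\,f_n(M)\,dM,\label{eq2}\\
\vol\mathcal S_n&=\int_{\rho(M)<1}\prod_{i,j}(1-z_i\overline z_j)\,f_n(M)\,dM.\label{eq3}
\end{align}
\end{lemma}

\begin{proof}
Let $X^\sigma$ mean $\overline X$ in the first case and $X$ in the second, and let $V$ be the volume in question. Let $\mathcal P$ be the set of pairs $(Q,A)$ with $Q>0$ for which $X+A^{*}(X^\sigma)^{-1}A=Q$ has a solution $X>0$. The substitution $X\mapsto Q^{-1/2}XQ^{-1/2}$ shows that $(Q,A)\in\mathcal P$ if and only if $(Q^\sigma)^{-1/2}AQ^{-1/2}$ lies in $\mathcal C_n$, respectively $\mathcal S_n$. Hence
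\begin{equation}
\int_{\mathcal P}e^{-\tr Q}\,dQ\,dA=V\Gamma,\qquad\Gamma=\int_{Q>0}(\det Q)^{2n}e^{-\tr Q}\,dQ.\label{eq4}
\end{equation}
By Lemma \ref{lmA1}, the map
\[
(X,M)\mapsto(Q,A)=(X+M^{*}X^\sigma M,\;X^\sigma M)
\]
is a bijection from $\{X>0\}\times\{\rho(M^\sigma M)\leq1\}$ onto $\mathcal P$. It is the composition of $(X,M)\mapsto(X,A)$ and $(X,A)\mapsto(Q,A)$. Its Jacobian is therefore $(\det X)^{2n}J(M)$, where $J(M)$ is the determinant of $H\mapsto H-M^{*}H^\sigma M$ on Hermitian matrices. The set $\rho(M^\sigma M)=1$ is null by homogeneity. Since $\tr Q=\tr(X^\sigma(I_n+MM^{*}))$, a congruence in $X^\sigma$ gives
\[
\int_{X>0}(\det X)^{2n}e^{-\tr Q}\,dX=\Gamma f_n(M).
\]
Comparison with (\ref{eq4}) yields $V=\int_{\rho(M^\sigma M)<1}|J(M)|f_n(M)\,dM$.

In the second case the eigenvalues of the map defining $J$ are $1-z_i\overline z_j$. In the first case its complexification is $H\mapsto H-PH^{\mathrm T}M$ on $\mathbf C^{n\times n}$, with $P=M^{*}$. Regard $P$ and $M$ as independent. The change of variable $H\mapsto UHW$, with $U,W$ invertible, replaces $(P^{\mathrm T},M)$ by $(WP^{\mathrm T}U^{-\mathrm T},U^{\mathrm T}MW^{-1})$. It reduces a generic pair to $P=I_n$ and $M=\mathrm{diag}(\mu_i)$, where the $\mu_i$ are the eigenvalues of $P^{\mathrm T}M$. The map then splits into blocks with determinants $1-\mu_i$ and $1-\mu_i\mu_j$ $(i<j)$. By continuity the resulting formula holds for all pairs. In both cases $J$ has no zero on the star-shaped domain of integration, so it is positive there.
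\end{proof}

A Borel function $f\geq0$ on $\mathbf C^{n\times n}$ is \emph{bi-unitarily invariant} if $f(UMW)=f(M)$ for all unitary $U$ and $W$. For such $f$ and $x\in(0,\infty)^n$ put
\[
g_f(x)=\eta_n\int f(T)\prod_{i<j}d^2T_{ij},\qquad\eta_n=\prod_{j=0}^{n-1}\frac{\pi^{j+1}}{j!},
\]
where $T$ is upper triangular with diagonal entries $\sqrt{x_1},\dots,\sqrt{x_n}$. Let
\begin{gather*}
w(x)=(1+x)^{-2n-1},\qquad\beta_j=\int_0^\infty x^jw(x)\,dx=\frac{j!\,(2n-1-j)!}{(2n)!},\\
Z_n=\pi^{n^2}\prod_{j=0}^{n-1}\frac{(n+j)!}{(2n+j)!}.
\end{gather*}
The next lemma uses only standard arguments, and is proved in Appendix B.

\begin{lemma}\label{lm2}
The function $g_f$ is symmetric. Moreover,
\[
g_{f_n}(x)=\frac{Z_n}{\beta_0\cdots\beta_{n-1}}\,w(x_1)\cdots w(x_n).
\]
\end{lemma}

To describe the eigenvalues of $M\overline M$, we use the following kernel, for $0<x<y$ and $0<\varphi<\pi$:
\[
P(x,y,\varphi)=\frac2\pi\,\frac{\sqrt{xy}\,\sin\varphi}{x+y-2\sqrt{xy}\cos\varphi}
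=\frac2\pi\sum_{m\geq1}\Big(\frac xy\Big)^{m/2}\sin m\varphi .
\]
For symmetric functions $g$ on $(0,\infty)^n$ and $\phi$ on $\mathbf C^n$ define
\[
\Lambda_g(\phi)=\sum_{r+2k=n}\frac1{r!\,k!}\int\phi(\mu)\,|\Delta(\mu)|\,g(x)\prod_{l=1}^kP(x_{r+2l-1},x_{r+2l},\varphi_l)\,dx\,d\varphi .
\]
The integral is over $\varphi\in(0,\pi)^k$ and $x\in(0,\infty)^n$ with $x_{r+2l-1}<x_{r+2l}$ for all $l$. Here $\mu_i=x_i$ for $i\leq r$, while $\mu_{r+2l-1}$ and $\mu_{r+2l}$ are $\sqrt{x_{r+2l-1}x_{r+2l}}\,e^{\mp\mathrm j\varphi_l}$. The following two lemmas are proved in Appendix C.

\begin{lemma}\label{lm3}
Let $g(x)=\prod_iv(x_i)$ with $v\geq0$, and let $\phi(\mu)=\det[h_j(\mu_i)]/\Delta(\mu)$ for functions $h_0,\dots,h_{n-1}$ on $\mathbf C$. With $\zeta=\sqrt{xy}\,e^{\mathrm j\varphi}$, put
\begin{align*}
\Omega(h,\tilde h)=\iint_{0<x<y}\Big[&h(x)\tilde h(y)-h(y)\tilde h(x)\\
&+\int_0^\pi\frac{h(\overline\zeta)\tilde h(\zeta)-h(\zeta)\tilde h(\overline\zeta)}{\mathrm j}\,P(x,y,\varphi)\,d\varphi\Big]v(x)v(y)\,dx\,dy .
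\end{align*}
If all the integrals converge absolutely, then $\Lambda_g(\phi)=\Pf[\Omega(h_j,h_k)]$. For odd $n$ the matrix is bordered by an index $-1$, with entry $\int_0^\infty h_kv\,dx$ in position $(-1,k)$.
\end{lemma}

\begin{lemma}\label{lm4}
Let $f$ be bi-unitarily invariant, let $\phi\geq0$ be a symmetric Borel function, and let $\mu_1,\dots,\mu_n$ be the eigenvalues of $M\overline M$. Then
\[
\int\phi(\mu_1,\dots,\mu_n)f(M)\,dM=\Lambda_{g_f}(\phi).
\]
\end{lemma}

Note that for $h=z^j$ and $\tilde h=z^k$ with $j<k$, the series for $P$ evaluates the inner integral in $\Omega$:
\begin{equation}
\int_0^\pi2(xy)^{(j+k)/2}\sin((k-j)\varphi)\,P(x,y,\varphi)\,d\varphi=2x^ky^j.\label{eq5}
\end{equation}

\section{\label{sec3}Exact Volumes of the Solvability Sets}

In this section we evaluate (\ref{eq2}) and (\ref{eq3}). Let $c_i=\binom{2n}{n+i}$, which is zero for $|i|>n$. For $l\geq0$ put
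\[
p_l=4^{-n}\sum_{|i|\leq l}c_i,\qquad q_l=\binom{4n}{2n}^{-1}\sum_{|i|\leq l}c_i^2 .
\]
Thus $p_l=q_l=1$ for $l\geq n$, and we set $p_{-1}=0$. For $0\leq k\leq2n-1$ define the rational numbers
\[
\nu_k=\int_0^1\frac{x^{2n+k-1}}{(1+x)^{4n}}\,dx=\int_0^{1/2}y^{2n+k-1}(1-y)^{2n-k-1}\,dy .
\]
Let $N=2\lceil n/2\rceil$. Let $K$ be the skew-symmetric matrix, indexed by $0,\dots,N-1$, whose entries for $b<a$ are
\begin{equation}
K_{ba}=q_b\,\delta_{a,b+1}-\kappa_{ba},\qquad
\kappa_{ba}=2c_ac_b\sum_{i:\,|i|=b}(a-i)\,\nu_{a+i}.\label{eq6}
\end{equation}
The last sum has one term if $b=0$ and two terms otherwise.

\begin{theorem}\label{th1}
For every $n\geq1$,
\[
\vol\mathcal C_n=Z_n\Pf K,\qquad\vol\mathcal S_n=Z_n\,p_0p_1\cdots p_{n-1}.
\]
\end{theorem}

\begin{proof}
Write $j'=2n-1-j$ and $\alpha_j=\int_0^1x^jw\,dx$, and note that $\beta_{j'}=\beta_j$. Put
\[
B_i(x)=\frac{c_ix^{n+i}}{(1+x)^{2n}},\qquad H_l=\sum_{i>l}B_i,\qquad F_l=H_{-l-1}-H_l=\sum_{|i|\leq l}B_i ,
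\]
with $F_{-1}=0$. For $-n\leq l<n$, the function $H_l$ is the distribution function of the $(n+l+1)$th smallest of $2n$ independent variables with distribution function $x/(1+x)$. Its density is $H_l'=x^{n+l}w/\beta_{n+l}$. Consequently, for $0\leq j<n$ and $l=n-1-j$,
\begin{equation}
\frac{x^{j'}w}{\beta_j}=H_l',\qquad\frac{(x^j-x^{j'})w}{\beta_j}=F_l',\qquad\frac{\alpha_j-\alpha_{j'}}{\beta_j}=F_l(1)=p_l.\label{eq7}
\end{equation}

\textit{The standard equation.} By (\ref{eq3}), (\ref{eqA2}) and Lemma \ref{lm2},
\[
\vol\mathcal S_n=\frac{Z_n}{n!\,\pi^n\beta_0\cdots\beta_{n-1}}\int_{|z_i|<1}|\Delta(z)|^2\prod_{i,j}(1-z_i\overline z_j)\prod_iw(|z_i|^2)\,d^2z_i .
\]
Up to a fixed sign, $|\Delta(z)|^2\prod_{i,j}(1-z_i\overline z_j)$ is the homogeneous Vandermonde determinant of order $2n$ with rows $(z_i^j)_j$ and $(\overline z_i^{\,j'})_j$, $0\leq j<2n$. By (\ref{eqA4}), the integral is $\pm n!$ times the Pfaffian with entries
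\[
\int_{|z|<1}(z^j\overline z^{\,k'}-z^k\overline z^{\,j'})\,w(|z|^2)\,d^2z=\pi(\alpha_j-\alpha_{j'})\,\delta_{k,j'}.
\]
The integral is positive, so (\ref{eq7}) gives the stated formula.

\textit{The conjugate equation, Step 1: a Pfaffian.} Weyl's denominator formula of type B reads
\[
\Delta(\mu)\prod_i(1-\mu_i)\prod_{i<j}(1-\mu_i\mu_j)=\det[\mu_i^j-\mu_i^{j'}]_{1\leq i\leq n,\;0\leq j<n}.
\]
Let $e_j(z)$ equal $z^j$ for $|z|<1$ and $0$ otherwise, and let $h_j=e_j-e_{j'}$. By (\ref{eq2}) and Lemmas \ref{lm2}--\ref{lm4} with $v=w$,
\[
\vol\mathcal C_n=\frac{Z_n}{\beta_0\cdots\beta_{n-1}}\Pf[\Omega(h_j,h_k)].
\]
The integrals converge absolutely, since the $h_j$ are bounded and $\int_0^\pi P\,d\varphi$ has only a logarithmic singularity at $x=y$. Put
\[
L(k,l)=\iint_{0<x<y<1}x^ky^lw(x)w(y)\,dx\,dy,
\]
so that $L(k,l)+L(l,k)=\alpha_k\alpha_l$. For $0\leq j<k<2n$, formula (\ref{eq5}) gives
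\begin{align*}
\Omega(e_j,e_k)&=L(j,k)-L(k,j)+2\iint_{x<y,\;xy<1}x^ky^jw(x)w(y)\,dx\,dy\\
&=\alpha_j\alpha_k+2L(k,j').
\end{align*}
Here we substituted $y\mapsto1/y$ in the part $y>1$. If $j<k<n$, then $j<k<k'<j'$, and so
\begin{align*}
\Omega(h_j,h_k)&=\Omega(e_j,e_k)-\Omega(e_j,e_{k'})+\Omega(e_k,e_{j'})-\Omega(e_{k'},e_{j'})\\
&=(\alpha_j-\alpha_{j'})(\alpha_k-\alpha_{k'})+4\big(L(k,j')-L(k',j')\big).
\end{align*}
Put $a=n-1-j$ and $b=n-1-k$. By (\ref{eq7}), $\Omega(h_j,h_k)/(\beta_j\beta_k)$ equals
\[
\Phi(b,a)=p_ap_b+4\int_0^1F_bH_a'\,dx .
\]
We use this formula to define $\Phi(b,a)$ for all $-1\leq b\leq a\leq n$. For odd $n$, the border corresponds to $a=n$, because $\Phi(b,n)=p_b$. Reversing the order of the indices preserves crossings. Hence $\vol\mathcal C_n=Z_n\Pf\Pi$, where $\Pi$ is skew-symmetric with $\Pi_{ba}=\Phi(b,a)$ for $0\leq b<a<N$.

\textit{Step 2: $\Phi(b,b)=q_b$ for $0\leq b<n$.} Since $F_b(1/x)=F_b(x)$ and $H_b(1/x)=1-H_{-b-1}(x)$, we have
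\[
\int_1^\infty F_b\,dH_b=\int_0^1F_b\,dH_{-b-1}=\frac{p_b^2}2+\int_0^1F_b\,dH_b .
\]
Therefore
\[
\Phi(b,b)=2\int_0^\infty F_b\,dH_b=2\int_0^\infty H_{-b-1}\,dH_b-1 .
\]
The last integral is the probability that the $(n-b)$th smallest element of one sample of size $2n$ lies below the $(n+b+1)$th smallest element of an independent sample of size $2n$. This happens exactly when at least $n-b$ of the $2n$ smallest pooled elements come from the first sample. The probability is thus $\binom{4n}{2n}^{-1}\sum_{i\geq-b}c_i^2=(1+q_b)/2$.

\textit{Step 3: differences.} Replace each row of $\Pi$, except the first, by its difference with the preceding row, and do the same with the columns. The Pfaffian is unchanged. As $\Pi_{bb}=0$ while $\Phi(b,b)=q_b$, the new entry in position $b<a$ is
\[
q_b\,\delta_{a,b+1}+\Phi(b,a)-\Phi(b-1,a)-\Phi(b,a-1)+\Phi(b-1,a-1).
\]
Let $E=F_b-F_{b-1}=\sum_{|i|=b}B_i$. The four terms in $\Phi$ add up to
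\[
2B_a(1)E(1)-4\int_0^1EB_a'\,dx=-2\int_0^1(EB_a'-E'B_a)\,dx .
\]
Since $B_iB_a'-B_i'B_a=(a-i)B_iB_a/x$, this is $-\kappa_{ba}$. The new matrix is therefore $K$.
\end{proof}

\begin{example}\label{ex2}
Theorem \ref{th1} gives the following values.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
n&Z_n&\Pf K&p_0\cdots p_{n-1}&\vol\mathcal C_n/\vol\mathcal S_n\\\hline
1&\pi/2&1/2&1/2&1\\
2&\pi^4/240&23/56&21/64&184/147\\
3&\pi^9/8467200&11855/33792&3875/16384&37936/25575
\end{array}
\]
For $n=2$ we have $\nu_1=29/13440$ and $K_{01}=\frac{18}{35}-48\nu_1$. For $n=3$,
\[
22528\,(K_{01},K_{02},K_{03},K_{12},K_{13},K_{23})=\big(\tfrac{24440}3,-928,-\tfrac{536}3,\tfrac{57032}3,-304,\tfrac{66920}3\big).
\]
\end{example}

Singular matrices form a null set. Lemma \ref{lmA2} and a scaling by $2$ therefore give the following consequence.

\begin{corollary}
The unit ball $\{A\in\mathbf C^{n\times n}:\omega(A)\leq1\}$ of the numerical radius has volume
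\[
\pi^{n^2}\prod_{l=0}^{n-1}\Bigg(\frac{(n+l)!}{(2n+l)!}\sum_{i=n-l}^{n+l}\binom{2n}i\Bigg).
\]
For $n=2$ this is $7\pi^4/20$.
\end{corollary}

\section{\label{sec4}Bounds and Comparison of the Volumes}

We now show that the tridiagonal part of $K$ determines $\Pf K$ up to a bounded factor. Put
\[
\theta_n=\frac{\Pf K}{q_0q_2\cdots q_{N-2}},\qquad t_n=\frac{\nu_1}{\sqrt8\,\nu_0},\qquad r_i=\prod_{k\geq0}\frac{q_{i+2k+1}}{q_{i+2k}}.
\]

\begin{lemma}\label{lm5}
The following statements hold.
\begin{enumerate}
\item The ratio $q_l/p_l$ is nonincreasing in $l$ and is at least $1$. The ratio $q_0/p_0$ increases with $n$ and is less than $\sqrt2$. For fixed $l$, the number $p_l$ is nonincreasing in $n$.
\item The sequence $r_i$ is nonincreasing, $r_ir_{i+1}=1/q_i$, and
\[
q_i^{-1/2}\leq r_i\leq q_{i+1}^{1/2}/q_i\leq\sqrt3\,q_i^{-1/2}.
\]
\item The number $t_n$ increases with $n$, is less than $1/\sqrt8$, and equals
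\[
\frac1{\sqrt8}\cdot\frac{2n}{2n-1}\Big(1-2\binom{4n}{2n}16^{-n}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Proof of Item 1:} The ratio $q_l/p_l$ is proportional to the mean of $c_i$ over $|i|\leq l$ with weights $c_i$. So it is nonincreasing, and it equals $1$ for $l\geq n$. When $n$ increases by one, $q_0/p_0$ is multiplied by $(4n+2)^2/((4n+1)(4n+3))>1$, and its limit is $\sqrt2$ by Stirling's formula. At the same time $p_l$ decreases by $\frac12\,4^{-n}(c_l-c_{l+1})$.

\textit{Proof of Item 2:} The increments of $q_l$ are nonincreasing. Hence $q_{l+1}/q_l$ is nonincreasing and at most $q_1/q_0\leq3$, and $r_i\geq r_{i+1}$. The identity $r_ir_{i+1}=1/q_i$ follows by telescoping. Together these give $r_i\geq q_i^{-1/2}$, and then $r_i=1/(q_ir_{i+1})\leq q_{i+1}^{1/2}/q_i$.

\textit{Proof of Item 3:} The ratio $\nu_1/\nu_0$ is the mean of $x$ for the density on $(0,1)$ proportional to $x^{-1}(x/(1+x)^2)^{2n}$. Raising $n$ multiplies this density by an increasing function, which raises the mean. The formula follows from the beta integral $\nu_0^{-1}=2n\binom{4n}{2n}$ and from $(2n-1)\nu_1=2n\nu_0-2\cdot16^{-n}$, which is an integration by parts.
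\end{proof}

Let $\tilde\kappa$ be the skew-symmetric matrix with $\tilde\kappa_{ba}=r_br_a\kappa_{ba}>0$ for $b<a$. Multiply row and column $i$ of $K$ by $r_i$. By Item 2, $\theta_n$ is the Pfaffian with entries $\delta_{a,b+1}-\tilde\kappa_{ba}$ above the diagonal. A pair of consecutive indices crosses no other pair. Expanding the Pfaffian therefore gives
\begin{equation}
\theta_n=1+\sum_{k\geq1}(-1)^k\sigma_k,\qquad\sigma_k=\sum_{S}\Pf\tilde\kappa_S .\label{eq8}
\end{equation}
Here $\tilde\kappa_S$ is a principal submatrix, and $S=\{i_1<\dots<i_{2k}\}$ runs over the subsets of $\{0,\dots,N-1\}$ whose complement splits into pairs of consecutive indices. Equivalently, $i_1,i_3,\dots$ are even and $i_2,i_4,\dots$ are odd.

\begin{lemma}\label{lm6}
For all $n,k\geq1$ we have $|\sigma_k|\leq\binom{2k}kt_n^k/k!$. Moreover,
\begin{equation}
\theta_n\geq1-\frac{2n}{2n-1}\,t_n-t_n^2-5t_n^3.\label{eq9}
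\end{equation}
\end{lemma}

\begin{proof}
Since $\nu_k$ decreases with $k$, formula (\ref{eq6}) gives
\[
\kappa_{ba}\leq d_a(p_b-p_{b-1}),\qquad d_a=2\cdot4^n\nu_1\,ac_a .
\]
By Lemma \ref{lm5}, $r_{j-2}p_{j-2}=r_jp_{j-2}q_{j-1}/q_{j-2}\leq r_jp_{j-1}$ for $j\geq2$. Induction on $j$ then shows that
\[
\sum_{b\leq j,\;b\equiv j\ (\mathrm{mod}\ 2)}r_b(p_b-p_{b-1})\leq r_jp_j .
\]
For $j<a$ we also have $r_ar_jp_j\leq r_{j+1}r_jp_j=p_j/q_j\leq1$. Hence
\begin{equation}
\sum_{b<a,\;b\text{ even}}\tilde\kappa_{ba}\leq d_a,\qquad\sum_{b<a,\;b\text{ odd}}\tilde\kappa_{ba}\leq d_a.\label{eq10}
\end{equation}

Let $D_0$ and $D_1$ be the sums of $d_a$ over the even and the odd $a\geq1$, and let $D=D_0+D_1$. The identity $ac_a=n\binom{2n-2}{n+a-2}-n\binom{2n-2}{n+a}$ makes both sums telescope, and gives
\[
D=4^nnc_0\nu_1=\frac{\nu_1}{\nu_0}\cdot\frac{q_0}{2p_0}\leq2t_n,\qquad D_1=\frac n{2n-1}\,D .
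\]
In particular $D_0D_1\leq t_n^2$.

Each term of $\sigma_k$ is, up to sign, a product of $k$ entries of $\tilde\kappa$ in which exactly $k$ of the $2k$ indices are odd. Mark every odd index by a variable $z$. By (\ref{eq10}), the generating polynomial of the entries above the diagonal is bounded coefficientwise by $(1+z)(D_0+D_1z)$. Thus $k!\,|\sigma_k|$ is at most the constant term of $(D_0z^{-1}+D+D_1z)^k$. This constant term is an increasing function of $D$ and $D_0D_1$. So it is at most the constant term of $t_n^k(z^{-1}+2+z)^k$, which is $\binom{2k}kt_n^k$.

Next, $\sigma_1\leq D_1\leq\frac{2n}{2n-1}t_n$. The only negative terms of $\sigma_2$ are $-\tilde\kappa_{i_1i_3}\tilde\kappa_{i_2i_4}$. Here the first factor has two even indices and the second has two odd indices, so $\sigma_2\geq-D_0D_1\geq-t_n^2$. Finally,
\[
\sum_{k\geq3}\binom{2k}k\frac{t_n^k}{k!}\leq\frac{10t_n^3/3}{1-7t_n/8}\leq5t_n^3 .
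\]
Inserting these bounds in (\ref{eq8}) gives (\ref{eq9}).
\end{proof}

\begin{theorem}\label{th2}
For every $n\geq2$ we have $\vol\mathcal C_n>\vol\mathcal S_n$. Moreover, $\theta_n\geq0.28$ for every $n\geq1$.
\end{theorem}

\begin{proof}
For $n\leq3$ both claims follow from Example \ref{ex2}, which gives $\theta_1=3/4$, $\theta_2=115/144$ and $\theta_3>0.81$. Let $n\geq4$. Since $p_l\leq q_l\leq1$, Theorem \ref{th1} gives
\[
\frac{\vol\mathcal C_n}{\vol\mathcal S_n}\geq\theta_n\varrho_n,\qquad\varrho_n=\frac{q_0}{p_0p_1p_3}.
\]
By Lemma \ref{lm5}, both $t_n$ and $\varrho_n$ increase with $n$. It is therefore enough to evaluate $t_7$, $t_{15}$, $\varrho_4$, $\varrho_8$ and $\varrho_{16}$, and to apply (\ref{eq9}). The results are as follows.
\[
\begin{array}{c|cccc}
&t_n\leq&2n/(2n-1)\leq&\theta_n\geq&\varrho_n\geq\\\hline
4\leq n\leq7&0.267&8/7&0.52&1.97\\
8\leq n\leq15&0.291&8/7&0.45&2.7\\
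n\geq16&0.354&32/31&0.28&4.4
\end{array}
\]
In each row the product of the last two entries exceeds $1$.
\end{proof}

\section{\label{sec5}Asymptotic Behavior of the Volumes}

In this section we let $n\to\infty$. Put
\[
\gamma=-\int_0^\infty\log\erf u\,du\approx1.03,\qquad R(u)=\int_0^\infty e^{-us-s^2/2}\,ds .
\]
Let $\mathcal K$ be the skew-symmetric kernel given for $0<u<v$ by
\[
\mathcal K(u,v)=\frac2\pi\,e^{-u^2-v^2}\,\frac{(v-u)R(v+u)+(v+u)R(v-u)}{\sqrt{\erf(\sqrt2u)\erf(\sqrt2v)}},
\]
and let
\begin{equation}
\theta=1+\sum_{k\geq1}\Big(-\frac14\Big)^k\int_{0<u_1<\dots<u_{2k}}\Pf[\mathcal K(u_i,u_j)]\,du.\label{eq11}
\end{equation}

\begin{theorem}\label{th3}
The series (\ref{eq11}) converges absolutely, and $\theta\geq0.28$. As $n\to\infty$,
\begin{align*}
\vol\mathcal S_n&\sim\sqrt2\,Z_n\,e^{-\gamma\sqrt n},\\
\vol\mathcal C_n&\sim\theta\,\frac{\sqrt{2\pi}}{\Gamma(1/4)}\Big(\frac{32}{\pi n}\Big)^{1/8}Z_n\,e^{-\gamma\sqrt{n/8}}.
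\end{align*}
Consequently,
\[
\frac{\vol\mathcal C_n}{\vol\mathcal S_n}\sim\theta\,\frac{\sqrt\pi}{\Gamma(1/4)}\Big(\frac{32}{\pi n}\Big)^{1/8}\exp\Big(\big(1-\tfrac1{\sqrt8}\big)\gamma\sqrt n\Big).
\]
\end{theorem}

\begin{proof}
\textit{Step 1: the products.} Let $\epsilon_n=n^{-1}\log^4n$. Uniformly for $|i|\leq\sqrt n\log n$, Stirling's formula gives $4^{-n}c_i=(\pi n)^{-1/2}e^{-i^2/n}(1+O(\epsilon_n))$. With the same relative error, $e^{-i^2/n}$ and $e^{-2i^2/n}$ may be replaced by their averages over $[i-\frac12,i+\frac12]$. Hence, for $l\leq\sqrt n\log n$,
\begin{equation}
\begin{aligned}
p_l&=\erf\big((l+\tfrac12)/\sqrt n\big)(1+O(\epsilon_n)),\\
q_l&=\erf\big((l+\tfrac12)\sqrt{2/n}\big)(1+O(\epsilon_n)).
\end{aligned}\label{eq12}
\end{equation}
For larger $l$, Hoeffding's inequality gives $1-q_l\leq1-p_l\leq2e^{-l^2/n}$, and the two error functions are also $1-O(e^{-l^2/n})$. Since $\epsilon_n\sqrt n\log n\to0$, we obtain
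\[
\prod_{l\geq0}p_l\sim Y\big(\tfrac12,n^{-1/2}\big),\qquad\prod_{i\geq0}q_{2i}\sim Y\big(\tfrac14,\sqrt{8/n}\big),
\]
where $Y(\alpha,h)=\prod_{i\geq0}\erf((i+\alpha)h)$.

To evaluate $Y$, write $\erf u=\frac{u(u+2)}{(u+1)^2}e^{\psi(u)}$. The function $\psi$ is smooth on $[0,\infty)$, and $\psi,\psi',\psi''$ are integrable. Also $\psi(0)=-\frac12\log\pi$ and $\int_0^\infty\psi=\log4-\gamma$. As $h\to0$, the rational factors contribute
\[
\frac{\Gamma(\alpha+1/h)^2}{\Gamma(\alpha)\Gamma(\alpha+2/h)}\sim\frac{\sqrt{2\pi}}{\Gamma(\alpha)}\,(2h)^{1/2-\alpha}\,4^{-1/h}.
\]
The Euler--Maclaurin formula gives
\[
\sum_{i\geq0}\psi((i+\alpha)h)=\frac1h\int_0^\infty\psi+\big(\tfrac12-\alpha\big)\psi(0)+O(h).
\]
Therefore
\[
Y(\alpha,h)\sim\frac{\sqrt{2\pi}}{\Gamma(\alpha)}\Big(\frac{2h}{\sqrt\pi}\Big)^{1/2-\alpha}e^{-\gamma/h}.
\]
By Theorems \ref{th1} and \ref{th2}, it remains to show that the series converges absolutely and that $\theta_n\to\theta$.

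\textit{Step 2: the limit of $\theta_n$.} The substitution $x=e^{-s/\sqrt n}$ gives
\[
\sqrt n\,16^n\nu_k=\int_0^\infty e^{-ks/\sqrt n}\cosh^{-4n}\Big(\frac s{2\sqrt n}\Big)ds .
\]
The integrand is at most $(1+s^2/2)^{-1}$. So the integral is bounded, and it tends to $R(u)$ when $k/\sqrt n\to u$. By (\ref{eq12}) and Lemma \ref{lm5}, $r_i\to\erf(\sqrt2u)^{-1/2}$ when $i/\sqrt n\to u>0$. It follows from (\ref{eq6}) that
\[
n\tilde\kappa_{ba}\to\mathcal K(u,v)\quad\text{when}\quad b/\sqrt n\to u,\quad a/\sqrt n\to v,\quad0<u<v .
\]

We also need a majorant. We have $\kappa_{ba}\leq4ac_ac_b\nu_0$, and
\[
\frac{c_i}{c_0}=\prod_{k=1}^i\Big(1-\frac{2k-1}{n+k}\Big)\leq e^{-i^2/(2n)}\qquad(0\leq i\leq n).
\]
By (\ref{eq12}) and monotonicity, $q_i$ is at least a positive constant times $\min\{1,(i+1)/\sqrt n\}$. With Item 2 of Lemma \ref{lm5}, these bounds give
\[
n\tilde\kappa_{ba}\leq G\Big(\frac{b+1}{\sqrt n}\Big)G\Big(\frac{a+1}{\sqrt n}\Big),\qquad G(u)=C_0\,u^{-1/2}e^{-u^2/8},
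\]
for an absolute constant $C_0$. The function $G$ is decreasing and integrable.

Fix $k$. To each set $S$ in (\ref{eq8}) attach the cube defined by
\[
2\lfloor i_s/2\rfloor\leq\sqrt n\,u_s<2\lfloor i_s/2\rfloor+2,\qquad s=1,\dots,2k .
\]
These cubes are disjoint, because the parity of each $i_s$ is prescribed, and each has volume $(4/n)^k$. Thus $4^k\sigma_k$ is the integral of the step function that equals $\Pf(n\tilde\kappa_S)$ on the cube of $S$ and vanishes elsewhere. This function is bounded in modulus by $(2k-1)!!\prod_sG(u_s/2)$. It converges almost everywhere, to $\Pf[\mathcal K(u_i,u_j)]$ on $0<u_1<\dots<u_{2k}$ and to zero elsewhere. By dominated convergence, $(-1)^k\sigma_k$ tends to the $k$th term of (\ref{eq11}).

Finally, Lemma \ref{lm6} gives $|\sigma_k|\leq2^{k/2}/k!$ for all $n$. So the series converges absolutely, and we may pass to the limit term by term in (\ref{eq8}).
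\end{proof}

\begin{remark}
We have no closed form for $\theta$. A rough quadrature suggests $\theta\approx0.83$. This value is not used in any proof.
\end{remark}

The condition $\|A\|\leq\frac12$ is sufficient for solvability of the conjugate equation \cite[Theorem 6]{zcl}. We can now measure how conservative it is. Let
\[
m_n=\prod_{j=0}^{n-1}\frac{j!\,(2n+j)!}{(n+j)!^2},
\]
which is MacMahon's number of plane partitions in an $n\times n\times n$ box.

\begin{corollary}
If $A$ is uniformly distributed on $\{\|A\|\leq1\}$, then the conjugate equation has a positive definite solution with probability $\Pf K/m_n$. The proportion of $\mathcal C_n$ occupied by $\{\|A\|\leq\frac12\}$ is
\[
\frac{m_n}{4^{n^2}\Pf K}=\exp\Big(n^2\log\frac{81\sqrt3}{256}+\gamma\sqrt{n/8}+O(\log n)\Big).
\]
It equals $35/184$ for $n=2$ and is about $0.011$ for $n=3$.
\end{corollary}

\begin{proof}
The ball $\{\|A\|\leq1\}$ has volume $\pi^{n^2}\prod_{j<n}j!/(n+j)!=Z_nm_n$ \cite{hua}. The exact formulas thus follow from Theorem \ref{th1}. The expansion
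\[
\sum_{j<n}\log j!=\tfrac12n^2\log n-\tfrac34n^2+\tfrac12n\log2\pi+O(\log n)
\]
gives $\log m_n=n^2\log(81\sqrt3/64)+O(\log n)$. Now apply Theorem \ref{th3}.
\end{proof}

\section{\label{sec6}Conclusion}

We have computed the volumes of the sets of coefficients for which $X+A^{*}\overline X^{-1}A=I$ and $X+A^{*}X^{-1}A=I$ have positive definite solutions. The two volumes share the factor $Z_n$, which governs their behavior at order $n^2$ on the logarithmic scale. They separate at order $\sqrt n$, where the constant is $\gamma/\sqrt8$ for the conjugate equation and $\gamma$ for the standard one. The conjugate equation is solvable on the larger volume in every dimension $n\geq2$. Our comparison concerns Lebesgue measure only. We do not know whether it also holds for other unitarily invariant distributions of $A$, such as Gaussian ones.

\section*{Appendix}

\subsection*{A: Results Quoted from the Literature}

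\begin{lemma}\label{lmA1}
(Theorem 3.4 in \cite{err}; Lemma 1 and Theorem 2 in \cite{zcl}) Let $Q>0$, and let $X^\sigma$ denote either $X$ or $\overline X$. If $X+A^{*}(X^\sigma)^{-1}A=Q$ has a positive definite solution, then it has exactly one positive definite solution for which $M=(X^\sigma)^{-1}A$ satisfies $\rho(M^\sigma M)\leq1$. This is the maximal solution.
\end{lemma}

\begin{lemma}\label{lmA2}
(Theorem 5.1 in \cite{err}; Theorem 6 and Appendix A in \cite{zcl}) An invertible $A$ lies in $\mathcal S_n$ if and only if $\omega(A)\leq\frac12$. A normal $A$ lies in $\mathcal S_n$ if and only if $\|A\|\leq\frac12$. If $A^{*}A=\overline{AA^{*}}$, then $A$ lies in $\mathcal C_n$ if and only if $\|A\|\leq\frac12$.
\end{lemma}

We use the classical changes of variables attached to the QR and Schur decompositions (see \cite{forrester}). If $F(UM)=F(M)\geq0$ for all unitary $U$, and $T$ is upper triangular with diagonal entries $\sqrt{x_i}$, then
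\begin{equation}
\int F(M)\,dM=\eta_n\int F(T)\prod_{i=1}^nx_i^{n-i}\,dx\prod_{i<j}d^2T_{ij}.\label{eqA1}
\end{equation}
If $f$ is bi-unitarily invariant, $\phi\geq0$ is symmetric, and $z_1,\dots,z_n$ are the eigenvalues of $M$, then
\begin{equation}
\int\phi(z)f(M)\,dM=\frac1{n!\,\pi^n}\int_{\mathbf C^n}\phi(z)\,|\Delta(z)|^2g_f(|z_1|^2,\dots,|z_n|^2)\prod_id^2z_i.\label{eqA2}
\end{equation}

We also use de Bruijn's formulas \cite{debruijn} for integrable functions. The first is
\begin{equation}
\int_{x_1<\dots<x_r}\det[u_j(x_i)]\,dx=\Pf\Big[\iint_{x<y}\big(u_j(x)u_k(y)-u_j(y)u_k(x)\big)\,dx\,dy\Big],\label{eqA3}
\end{equation}
where for odd $r$ the matrix is bordered by the first row $(\int u_k)_k$. For the second, consider the determinant of order $2m$ whose rows $2i-1$ and $2i$ are $(u_j(\xi_i))_j$ and $(\tilde u_j(\xi_i))_j$. Then
\begin{equation}
\frac1{m!}\int\det\begin{bmatrix}u_j(\xi_i)\\ \tilde u_j(\xi_i)\end{bmatrix}d\xi_1\cdots d\xi_m=\Pf\Big[\int(u_j\tilde u_k-u_k\tilde u_j)\,d\xi\Big].\label{eqA4}
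\end{equation}

\subsection*{B: Proof of Lemma \ref{lm2}}

Fix the entry $T_{i,i+1}$. Exchanging $x_i$ and $x_{i+1}$ preserves the Frobenius norm and the determinant of the $2\times2$ diagonal block at $i,i+1$, and hence its singular values. The exchange is therefore achieved by unitary operations on these two rows and these two columns. The operations preserve the triangular form, and they act on the remaining off-diagonal entries by a measure-preserving map. Thus $g_f$ is symmetric.

For the second claim, let $T=\left[\begin{smallmatrix}T_1&y\\0&\sqrt x\end{smallmatrix}\right]$ have order $k$, and put $W=I_{k-1}+T_1T_1^{*}$. A Schur complement gives
\[
\det(I_k+TT^{*})=(1+x)\det W\,\Big(1+\frac{y^{*}W^{-1}y}{1+x}\Big).
\]
Integrating over $y\in\mathbf C^{k-1}$, we obtain
\[
\int\det(I_k+TT^{*})^{-2n-k}\,dy=\frac{\pi^{k-1}(2n)!}{(2n+k-1)!}\,w(x)\,(\det W)^{-2n-(k-1)}.
\]
Apply this for $k=n,n-1,\dots,1$. The resulting constant is
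\[
\eta_n\prod_{j=0}^{n-1}\frac{\pi^j(2n)!}{(2n+j)!}=\frac{Z_n}{\beta_0\cdots\beta_{n-1}}.
\]

\subsection*{C: Proofs of Lemmas \ref{lm3} and \ref{lm4}}

\textit{Proof of Lemma \ref{lm3}:} We argue as for real Gaussian matrices in \cite{sinclair}. In the term $(r,k)$ of $\Lambda_g$, order $x_1<\dots<x_r$ and drop the factor $1/r!$. Then $|\Delta(\mu)|=\mathrm j^{-k}\Delta(\mu)$, so $\phi|\Delta|=\mathrm j^{-k}\det[h_j(\mu_i)]$. Expand this determinant along its first $r$ rows. Integrate the minors from these rows by (\ref{eqA3}), and the complementary minors by (\ref{eqA4}) with $\xi=(x,y,\varphi)$.

Let $\Omega_1$ and $\Omega_2$ be the matrices formed from the first and second lines in the definition of $\Omega$. For odd $n$, attach the border to $\Omega_1$. Summing over $r$ gives $\sum_S\pm\Pf(\Omega_1)_S\Pf(\Omega_2)_{S^c}$, where the sign is that of the shuffle $(S,S^c)$. This is the standard expansion of $\Pf(\Omega_1+\Omega_2)$.

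\medskip
\textit{Proof of Lemma \ref{lm4}:} By monotone convergence we may assume that $f$ is bounded and has bounded support. The same is then true of $g_f$. The characteristic polynomial of $M\overline M$ is real, since it is also that of $\overline MM$. Both sides of the claimed identity therefore define finite, compactly supported measures on the space $\mathbf R^n$ of real monic polynomials of degree $n$. The Schur polynomials $s_\lambda(\mu)$ span all polynomial functions on this space. By the Weierstrass theorem it suffices to treat $\phi=s_\lambda$. We show that both sides then equal
\begin{equation}
\int g_f(x)\prod_{i=1}^nx_i^{\lambda_i+n-i}\,dx.\label{eqC}
\end{equation}

Let $\chi$ be the irreducible polynomial representation of $\mathrm{GL}_n(\mathbf C)$ with highest weight $\lambda$, and let $d$ be its dimension. Realize it in a tensor power of $\mathbf C^n$ with a real orthonormal basis. Then $\chi(\overline M)=\overline{\chi(M)}$, and $\chi$ is unitary on unitary matrices. Let $\xi$ be a unit highest weight vector, and let $dU$ be Haar probability measure on the unitary group. Schur's orthogonality relations give
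\[
\int\tr\big(\chi(UM)\overline{\chi(UM)}\big)\,dU=\frac1d\sum_{a,b}|\chi(M)_{ab}|^2=\int\|\chi(MU)\xi\|^2\,dU .
\]
The trace on the left is the value of $s_\lambda$ at the eigenvalues of $UM\overline{UM}$. Multiply by $f(M)$, integrate, and use the invariance of $f$ on both sides. This yields
\[
\int s_\lambda(\mu)f(M)\,dM=\int\|\chi(M)\xi\|^2f(M)\,dM .
\]
For upper triangular $T$ with diagonal entries $\sqrt{x_i}$, we have $\|\chi(T)\xi\|^2=\prod_ix_i^{\lambda_i}$. By (\ref{eqA1}), the left side of the lemma equals (\ref{eqC}).

For the right side, first take $g(x)=\prod_iv(x_i)$, with $v\geq0$ bounded and supported in an interval $(0,\ell)$. By (\ref{eq5}), for $j<k$,
\[
\Omega(z^j,z^k)=\iint_{x<y}(x^jy^k+x^ky^j)v(x)v(y)\,dx\,dy=\int x^jv\,dx\int x^kv\,dx .
\]
A Pfaffian with entries $u_ju_k$ above the diagonal equals $\prod_ju_j$, and the same holds with the border $(u_k)_k$ in the odd case. Apply Lemma \ref{lm3} to the monomials $z^{\lambda_i+n-i}$, listed by increasing degree. It shows that $\Lambda_g(s_\lambda)$ equals (\ref{eqC}) with $g$ in place of $g_f$.

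By polarization, such products $g$ span a dense subspace of the symmetric functions in $L^1((0,\ell)^n)$. Both expressions are continuous in $g$ for the $L^1$ norm. Indeed, $|\Delta(\mu)|$ contains the factors $\sin\varphi_l$, and $\int_0^\pi P\sin\varphi\,d\varphi\leq1$. Since $g_f$ is symmetric by Lemma \ref{lm2}, the identity holds for $g=g_f$.

\end{document}
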